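# The optimal price of an adaptive adversary in bandit optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harder a bandit problem can become when the adversary may react to the learner's past actions. For every class of bounded losses with noisy feedback, regret $T^\alpha$ against oblivious adversaries implies regret $\tilde O(T^{2\alpha/(1+\alpha)})$ against adaptive ones, with no dependence on the dimension or the number of actions. This exponent is optimal for every $\alpha\in[1/2,1)$. In particular, there is a problem whose minimax regret is $\tilde\Theta(\sqrt T)$ against oblivious adversaries and $\tilde\Theta(T^{2/3})$ against adaptive ones.

## 1 Introduction

In a bandit problem, an adversary picks loss functions from a known class, and a learner picks actions and receives feedback only on the losses of those actions. An *oblivious* adversary fixes all the losses in advance. An *adaptive* adversary chooses each loss after seeing the earlier rounds.

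With full information, the two adversaries force the same minimax regret [10, Section 4.1]. With bandit feedback, the passage from one to the other has needed separate arguments, for finitely many arms [4], for linear losses [6], and for convex losses. In the convex case, Bubeck and Eldan [8] proved that $\tilde O(\sqrt T)$ regret is possible against oblivious adversaries. Hazan and Li [19] obtained this rate against adaptive ones, and pointed out that it was unclear whether the oblivious bound itself carries over.

In all these examples the two exponents of $T$ agree. We ask whether they must agree, and if not, how far apart they can be. Our results are as follows.

1. For **every** loss class with noisy feedback, oblivious regret $\tilde O(T^\alpha)$, where $\alpha\ge1/2$, implies adaptive regret $\tilde O(T^{2\alpha/(1+\alpha)})$ with high probability. Even a stochastic algorithm for the convex hull of the class suffices.
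2. This is the only restriction. Whenever $1/2\le\alpha<1$ and $\alpha\le\beta\le2\alpha/(1+\alpha)$, some class has oblivious regret $\tilde\Theta(T^\alpha)$ and adaptive regret $\tilde\Theta(T^\beta)$.
3. The rate $\tilde O(\sqrt T)$ does carry over, in any dimension, for symmetric classes and for Lipschitz classes that contain the distance functions.
4. No general implication survives if the feedback is an exact real number. If one-way functions exist, none survives for polynomial-time learners either.

**What remains open?** Our logarithmic factors are not tight. We do not determine the largest gap between stochastic and oblivious regret. We also give no new bound for convex losses in Euclidean space, where the exponents agree.

### 1.1 Prior work

For convex losses, the dependence on the dimension $d$ in [19] was made polynomial by Bubeck, Lee and Eldan [9]. A bound of $\tilde O(d^{3/2}\sqrt T)$ for adversarial losses appears in [5].

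The closest general result is due to Foster, Rakhlin, Sekhari and Sridharan [15]. They bound adversarial regret from both sides by the decision-estimation coefficient [14] of the convex hull. Their bounds differ by the logarithm of the number of actions. This makes the exponents agree for Lipschitz problems in fixed dimension, but leaves large action sets undecided.

Chen et al. [11] and Chen and Rakhlin [12] replace the number of actions by a fractional covering number. Hanneke and Wang [18] use this quantity to characterize when sublinear adversarial regret is possible. In a different model, bandit classification with $k$ labels, Filmus et al. [13] show that adaptivity can raise the mistake bound by a factor $\tilde\Theta(k)$.

Our upper bound builds on this work. The algorithm is a form of exploration by optimization [20], with the Hellinger analysis of [15] and a prior as in [11, 12]. Section 4 is a version of the two-point argument of [14]. Charging one bit of information per round, these tools give the exponent $(1+\alpha)/2$, which is $3/4$ at $\alpha=1/2$. Our additions are Lemma 5.1, which charges information to regret instead, the matching construction, and results 3 and 4.

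Actions that reveal a hidden optimum appear in [3, 14] and in the cheat sheets of [1]. Cryptographic separations between oblivious and adaptive inputs are known for dynamic algorithms [7]. Our oblivious algorithm pays for failed epochs with negative regret, an idea taken from the restart argument of [19].

### 1.2 Paper structure

Section 2 fixes the model, and Section 3 explains where the gap comes from. Sections 4 and 5 extract an exploration rule and a prior from a stochastic algorithm. Section 6 gives the algorithm and states the theorems. Section 7 contains the constructions, and Section 8 treats the classes that keep the rate $\sqrt T$.

## 2 Preliminaries

Let $X$ be a finite or countable set of actions, and let $\mathcal F\subseteq[0,1]^X$ be nonempty. Write $f^*=\inf_xf(x)$. The learner knows $\mathcal F$ and the horizon $T\ge2$. In round $t$ the adversary chooses $f_t\in\mathcal F$, and the learner simultaneously chooses $x_t\in X$. The regret is
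$$R_T=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in X}\sum_{t=1}^Tf_t(x).$$

With *exact* feedback the learner sees $f_t(x_t)$. With *noisy* feedback it sees a fresh random bit of mean $f_t(x_t)$. Any unbiased observation in $[0,1]$, including the exact one, can be rounded to such a bit. We write $\mathsf{Obl}(T)$ and $\mathsf{Ada}(T)$ for the minimax expected regret against oblivious and adaptive adversaries.

### 2.1 Stochastic bandit algorithms

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and write $h^2(u,v)$ for its value on Bernoulli laws with means $u,v$. Recall that $h$ is a metric, $h^2$ is convex, and $h^2(u,v)\ge(u-v)^2/2$.

**Definition 2.1.** A *channel* is a family of probability laws $(P_u)_{u\in[0,1]}$ such that, for some probability law $U$,
$$h^2(P_u,P_v)\le10\,h^2(u,v),\qquad \mathrm{TV}(P_u,P_v)\le2|u-v|,\qquad P_u\le4U.$$

Bernoulli laws form a channel. So do the laws of $u+\xi$, where $\xi$ has density $\phi(y)=2\sin^2(\pi y)$ on $[0,1]$. Indeed, $\int((\sqrt\phi)')^2=\pi^2$ and $\int|\phi'|=4$, and we may take $U$ uniform on $[0,2]$.

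**Definition 2.2.** Let $G\ge1$ and $\alpha\in[1/2,1)$, and put
$$s_m=Gm^\alpha,\qquad\varepsilon_m=s_m/m.$$
A convex class $\mathcal G\subseteq[0,1]^X$ is *$(G,\alpha,N)$-learnable* if the following holds for some channel. For each $m\le N$ there is an $m$-round algorithm $\mathcal A_m$ whose expected regret is at most $s_m$ whenever all losses equal one $g\in\mathcal G$ and the feedback is drawn from $P_{g(x_t)}$.

We write $\Pr_g$ for the law of such a run, and $\hat x$ for the action played in a uniformly random round. Thus $\mathbb E_g\,g(\hat x)\le g^*+\varepsilon_m$.

Learnability passes to the closure under pointwise limits. If $g_k\to g$, the runs are at total variation distance at most $2\mathbb E_g\sum_t|g_k-g|(x_t)\to0$. The expected losses therefore converge, while $\limsup g_k^*\le g^*$. Hence we always take $\mathcal G$ compact in the product topology.

**Lemma 2.3.** Suppose that $\mathsf{Obl}(m)\le Gm^\alpha$ for all $m\le N$, and that either

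- (a) the feedback is noisy, or
- (b) the feedback is exact, and $\mathcal F$ is convex and contains the constants $0$ and $1$.

Then the closed convex hull of $\mathcal F$ is $(3G,\alpha,N)$-learnable.

*Proof.* Take an algorithm with oblivious regret at most $\frac32Gm^\alpha$. In case (a), let $g$ be a finite mixture of members of $\mathcal F$, and draw the $f_t$ independently from that mixture. The feedback and the learner's expected loss are those of the fixed loss $g$, and $\mathbb E\inf_x\sum_tf_t(x)\le mg^*$. In case (b), use $f_t=(g+\xi_t)/2\in\mathcal F$, with the $\xi_t$ independent of density $\phi$. The regret on $g$ is twice the regret on this sequence. ∎

### 2.2 Standard tools

We use two published results.

- **EXP3** [4]. On $k$ arms with an oblivious loss sequence, EXP3 has expected regret $O(\sqrt{Tk\log k})$, with exact or noisy feedback.
- **The Kneser–Fan minimax theorem** [21]. If $A$ is convex, $B$ is compact and convex, and a payoff is affine in each argument and continuous on $B$, then $\inf_A\sup_B=\sup_B\inf_A$.

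The data processing inequality gives $\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2$. Hence
$$P(E)\ge\tfrac12\quad\Longrightarrow\quad Q(E)\ge\tfrac14e^{-2\,\mathrm{KL}(P\|Q)}.\tag{1}$$

**Lemma 2.4.** Fix an algorithm and two losses $f,g$. Let $h_t^2=h^2(P_{f(x_t)},P_{g(x_t)})$ and $D=\mathbb E_g\sum_th_t^2$. If $D\le10^{-3}$, then $\Pr_g(E)\le\frac14+e\Pr_f(E)$ for every event $E$.

*Proof.* Work under $\Pr_g$. Let $1+Y_t$ be the square root of the likelihood ratio of $f$ to $g$ for observation $t$. Given the past and $x_t$, we have $\mathbb EY_t=-h_t^2$ and $\mathbb E(1+Y_t)^2\le1$, so $\mathbb EY_t^2\le2h_t^2$. It follows that
$$\mathbb E\sum_tY_t^2\le2D,\qquad\mathbb E\Big|\sum_tY_t\Big|\le D+\sqrt{2D}.$$
By Markov's inequality, both random quantities are at most $1/4$, except with probability $12D+4\sqrt{2D}<1/4$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the likelihood ratio $\prod_t(1+Y_t)^2$ is then at least $1/e$. ∎

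## 3 The insufficiency of fresh randomness

A full-information learner can draw fresh coins in every round. Its knowledge depends only on past losses, so the adversary gains nothing by watching its actions. A bandit learner's knowledge depends on where it has looked, and new coins do not change that.

The following picture shows what this can cost. The name of the best action is written behind each of $r$ doors, and finding the key to a door takes about $K$ trials. The adversary may close a quarter of the doors in each round. Against an oblivious adversary, the learner picks a random door, finds its key and reads the name. An adaptive adversary closes each door as soon as its key is found, which forces about $rK$ trials.

The adversary must not be free to change the keys, so we make them part of the name. Reading the name then takes about $r$ further trials. The two costs are $K+r$ and $rK$, and the largest gap is quadratic.

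The upper bound says that nothing worse can happen. If a fixed loss can be optimized with regret $s$, then a bit of information about the comparator costs $\tilde O(s)$ regret, and only $\tilde O(s)$ bits are needed.

## 4 Geometry of learnable classes

In Sections 4 and 5, $\mathcal G$ is $(G,\alpha,N)$-learnable. We first show that a loss with a lower minimum than $g$ must differ from $g$ where the stochastic algorithm plays.

**Lemma 4.1.** Let $g\in\mathcal G$ and $m\le N$, and let $p_m$ be the law of $\hat x$ when $\mathcal A_m$ runs on $g$. Every $f\in\mathcal G$ with $f^*\le g^*-40\varepsilon_m$ satisfies
$$\mathbb E_{z\sim p_m}h^2(f(z),g(z))\ge10^{-4}/m.$$

*Proof.* Otherwise Lemma 2.4 applies. The event $E=\{f(\hat x)>f^*+20\varepsilon_m\}$ has $\Pr_f(E)\le1/20$, so $\Pr_g(E)<1/2$. Outside $E$ we have $g(\hat x)-f(\hat x)\ge20\varepsilon_m$. The expectation in the lemma is therefore at least $100\varepsilon_m^2\ge100/m$, a contradiction. ∎

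**Lemma 4.2 (Exploration).** Let $n\le N$ be a power of two, and let
$$\Lambda=8\cdot10^5\,s_n\log_2(2n).$$
For every $g\in\mathcal G$ there is a distribution $p$ on $X$ such that, for all $f\in\mathcal G$,
$$\mathbb E_{z\sim p}\,g(z)-f^*\le42\varepsilon_n+\Lambda\,\mathbb E_{z\sim p}h^2(f(z),g(z)).\tag{2}$$

*Proof.* For $m=1,2,4,\dots,n$, give $p_m$ the weight $\varepsilon_n/(\varepsilon_m\log_2(2n))$. These weights sum to at most one, and we put the remainder on $p_n$. Then $\mathbb E_pg\le g^*+2\varepsilon_n$, which proves (2) when $g^*-f^*<40\varepsilon_n$.

Otherwise, let $m$ be the least power of two with $g^*-f^*\ge40\varepsilon_m$. Since $\varepsilon_1\ge1$, we have $m>1$, and so $g^*-f^*<40\varepsilon_{m/2}\le80\varepsilon_m$. By Lemma 4.1,
$$\Lambda\,\mathbb E_ph^2(f,g)\ge80\varepsilon_m\cdot\frac{n\varepsilon_n^2}{m\varepsilon_m^2}\ge80\varepsilon_m,$$
where the last step uses $\alpha\ge1/2$. ∎

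## 5 The discretization lemma

An abstract action set has no grid. We use the following substitute, which is the fractional cover of [11, 18].

An *$(\zeta,H)$-net* for $\mathcal G$ is a finitely supported distribution $\mu$ on $X$ such that
$$\mu\{x:f(x)\le f^*+\zeta\}\ge e^{-H}\qquad\text{for every }f\in\mathcal G.$$

**Lemma 5.1 (Discretization).** For every $n\le N$, the class $\mathcal G$ has a $(2\varepsilon_n,H)$-net with $H=11s_n\log(4en)$.

The intuition is that an algorithm with small regret mostly observes losses close to $f^*$. It can therefore be fed pure noise at that level, and its chance of success drops only by a factor $e^{-\tilde O(s_n)}$.

*Proof.* For $v\in\{1/n,2/n,\dots,1\}$, let $Q_v=(1-\frac1n)P_v+\frac1nU$. Let $\mu_v$ be the law of $\hat x$ when $\mathcal A_n$ receives independent samples of $Q_v$ as feedback.

Fix $f\in\mathcal G$, and choose $v$ with $|v-f^*|\le1/n$. For $u\ge f^*$,
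$$P_u\le4nQ_v,\qquad\mathrm{TV}(P_u,Q_v)\le2(u-f^*)+3/n.$$
For $a\ge b>0$ we have $a\log(a/b)\le(a-b)(1+\log(a/b))$. Integrating over the set where the density of $P_u$ exceeds that of $Q_v$ gives
$$\mathrm{KL}(P_u\|Q_v)\le\big(2(u-f^*)+3/n\big)\log(4en).$$
By the chain rule and the regret bound, the divergence from the run on $f$ to the run on $Q_v$ is at most
$$(2s_n+3)\log(4en)\le5s_n\log(4en).$$

The run on $f$ has $f(\hat x)\le f^*+2\varepsilon_n$ with probability at least $1/2$. By (1), the average of the $n$ laws $\mu_v$ gives this set mass at least
$$\frac1{4n}e^{-10s_n\log(4en)}\ge2e^{-H}.$$
This average does not depend on $f$. Condition it on a finite set of mass at least $1-e^{-H}$ to obtain the net. ∎

## 6 Algorithm and statement of results

### 6.1 Algorithm statement and parameter setting

The inputs are a $(G,\alpha,N)$-learnable class $\mathcal G$, a power of two $n\le N$, and an $(\zeta,H)$-net $\mu$ with support $Y$. Take $\Lambda$ from Lemma 4.2 and set $\eta=1/(4\Lambda)$.

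A *move* is a triple $(z,q^0,q^1)$, consisting of an action and two strictly positive distributions on $Y$. Given a strictly positive distribution $q$ on $Y$, a finitely supported distribution on moves is *valid for $q$* if
$$\mathbb E\left[\eta\big(f(z)-f(x)-43\varepsilon_n\big)+\sqrt{q(x)/q^b(x)}\right]\le1\quad\text{for all }f\in\mathcal G,\ x\in Y.\tag{3}$$
The expectation is over the move and a bit $b$ of mean $f(z)$.

> **Algorithm 1.** Set $q_1=\mu$. For $t=1,\dots,T$:
> 1. Draw a move $(z,q^0,q^1)$ from a distribution valid for $q_t$.
> 2. Play $x_t=z$ and obtain a bit $b_t$ of mean $f_t(x_t)$.
> 3. Set $q_{t+1}=q^{b_t}$.

### 6.2 Statement of main theorems

**Theorem 6.1 (Upper bound).** Let $G\ge1$ and $\alpha\in[1/2,1)$, and suppose that $\mathsf{Obl}(m)\le Gm^\alpha$ for all $m\le T$. Assume (a) or (b) of Lemma 2.3. Then there is an algorithm that, against every adaptive adversary and for every $\delta\in(0,1)$, satisfies
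$$R_T\le C\,(GT^\alpha)^{2/(1+\alpha)}\log^2(T/\delta)$$
with probability at least $1-\delta$. Here $C$ is an absolute constant. The same conclusion holds whenever the convex hull of $\mathcal F$ is $(G,\alpha,T)$-learnable.

**Theorem 6.2 (Optimality).** Let $1/2\le\alpha<1$ and $\alpha\le\beta\le2\alpha/(1+\alpha)$. There is a class $\mathcal F$, independent of $T$, for which
$$\mathsf{Obl}(T)=\tilde\Theta(T^\alpha),\qquad\mathsf{Ada}(T)=\tilde\Theta(T^\beta).$$
This holds under both noisy and exact feedback.

**Theorem 6.3 (Classes with no gap).** Let $\mathcal G$ be $(G,\frac12,T^5)$-learnable with the Bernoulli channel. Suppose that either

- (i) $X$ has a metric $\rho\le1$, every $f\in\mathcal G$ is 1-Lipschitz, and $\frac14+\frac12\rho(x,\cdot)\in\mathcal G$ for every $x$; or
- (ii) $1-f\in\mathcal G$ for every $f\in\mathcal G$.

Then there is an algorithm with $R_T\le CG^2\sqrt T\log^2(T/\delta)$ with probability at least $1-\delta$, against every adaptive adversary.

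Here $G$ may depend on $T$, so logarithmic factors in the hypothesis are allowed. Case (i) includes Lipschitz convex losses, after rescaling and restricting to a countable dense set of actions. Applied to the stochastic algorithm of [2], it recovers the known adaptive bound $\mathrm{poly}(d)\,\tilde O(\sqrt T)$.

### 6.3 Running time and exact feedback

Algorithm 1 is not efficient, and Theorem 6.1 does not cover exact feedback for arbitrary classes. Both limitations are necessary.

**Theorem 6.4.**

- (a) Under exact feedback, there is a class with $\mathsf{Obl}(T)=\tilde O(\sqrt T)$ and $\mathsf{Ada}(T)=\Omega(T)$.
- (b) Suppose that one-way functions exist. There are classes $\mathcal F_d$, with $O(d)$-bit actions and noisy feedback, on which a $\mathrm{poly}(d,T)$-time learner has oblivious regret $\tilde O(d+\sqrt T)$. However, for every polynomial $T=T(d)$, every polynomial-time learner has adaptive regret $\Omega(T)$ as $d\to\infty$.

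### 6.4 Proof of the upper bound

**Lemma 6.5.** A valid distribution exists for every strictly positive $q$.

*Proof.* Average the left side of (3) over $x\sim\pi$, with $f=f_x\in\mathcal G$. The result is affine and continuous in $(\pi_x,\pi_xf_x)_{x\in Y}$, and these tuples form a compact convex set. By the minimax theorem, it suffices to answer each tuple by a move of value at most $1-\eta\varepsilon_n/2$.

Let $g=\sum_x\pi_xf_x$. Averaging (2) over the $f_x$, we find an action $z$ with
$$g(z)-\sum_x\pi_xf_x(x)\le42\varepsilon_n+\Lambda\sum_x\pi_xh^2(f_x(z),g(z)).$$
Let $q^b$ be the posterior of $x$ under the prior $q$, given a bit $b$ of mean $(1-\tau)f_x(z)+\tau/2$. Put $w=\sum_xq(x)f_x(z)$. As $\tau\downarrow0$, the square-root term of (3) for the pair $(f_x,x)$ has expectation tending to $1-h^2(f_x(z),w)$.

Convexity gives $h^2(g(z),w)\le\sum_x\pi_xh^2(f_x(z),w)$. The triangle inequality then gives
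$$\sum_x\pi_xh^2(f_x(z),g(z))\le4\sum_x\pi_xh^2(f_x(z),w).$$
Since $\eta\Lambda=1/4$, the limiting value of the move is at most $1-\eta\varepsilon_n$. ∎

**Lemma 6.6.** Against every adaptive adversary with losses in $\mathcal G$, Algorithm 1 satisfies
$$R_T\le(43\varepsilon_n+\zeta)T+6\Lambda H+4\Lambda\log\tfrac2\delta+\sqrt{T\log\tfrac2\delta}$$
with probability at least $1-\delta$.

*Proof.* Let $\ell_t$ be the mean of $f_t(x_t)$ given the past and $f_t$. By (3) and the inequality $e^u(1-u)\le1$, each process
$$Z_t(x)=\exp\Big(\eta\sum_{s\le t}\big(\ell_s-f_s(x)-43\varepsilon_n\big)\Big)\sqrt{\mu(x)/q_{t+1}(x)}$$
is a supermartingale starting at one. Thus $\sum_x\mu(x)Z_T(x)\le2/\delta$ with probability at least $1-\delta/2$.

The average loss $\bar f$ lies in $\mathcal G$. So the set $W=\{x\in Y:\bar f(x)\le\bar f^*+\zeta\}$ has $\mu(W)\ge e^{-H}$. By Jensen's inequality,
$$\sum_{x\in W}\mu(x)\sqrt{\mu(x)/q_{T+1}(x)}\ge\mu(W)^{3/2}\ge e^{-3H/2}.$$
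Consequently,
$$\eta\Big(\sum_t\ell_t-T(\bar f^*+\zeta+43\varepsilon_n)\Big)\le\tfrac32H+\log\tfrac2\delta.$$
Finally, the Azuma–Hoeffding inequality bounds $\sum_t(f_t(x_t)-\ell_t)$ by $\sqrt{T\log(2/\delta)}$ with probability at least $1-\delta/2$. ∎

*Proof of Theorem 6.1.* We may assume $G\le T$. Let $\mathcal G$ be the closed convex hull, which is learnable by Lemma 2.3. Let $n$ be the largest power of two not exceeding $(T/G)^{1/(1+\alpha)}$, and use the net of Lemma 5.1. Each of $T\varepsilon_n$, $s_n^2$ and $\sqrt T$ is $O((GT^\alpha)^{2/(1+\alpha)})$. Both $\Lambda$ and $H$ are $O(s_n\log T)$. Lemma 6.6 completes the proof. ∎

## 7 Analysis of the lower bound constructions

### 7.1 Negative regret pays for decoding

All our examples have the same form. The actions are a *safe action* $o$, a set of *secrets*, and a set of *probes*. Each secret $\theta$ has a reward $\Delta_\theta\in(0,10^{-3}]$. Each loss $f$ has one secret $\theta$, and satisfies
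$$f(o)=\tfrac14,\qquad f(\theta)=\tfrac14-\Delta_\theta,\qquad f=1\text{ on other secrets},\qquad f\ge\tfrac12\text{ on probes}.$$

For a fixed loss sequence, call an interval of rounds *$\theta$-pure* if at least 99% of its losses have secret $\theta$.

An *$(L,M)$-decoder* for a set $\Theta$ of secrets is a procedure that can run on any interval whose length is a power of two and at least $L$. It plays probes in at most $L$ rounds in expectation, ignores the other rounds, and outputs a list of $M$ secrets. If the interval is $\theta$-pure for some $\theta\in\Theta$, the list must contain $\theta$ with probability at least $1-1/T$.

**Lemma 7.1.** If such a decoder exists, then
$$\mathsf{Obl}(T)=O\Big(L\log T+\sqrt{MT}\log(MT)+T\sup_{\theta\notin\Theta}\Delta_\theta\Big).$$

*Proof.* Use epochs of lengths $\ell,2\ell,4\ell,\dots$, where $\ell\in[L,2L)$ is a power of two, and run the decoder in each epoch. Create one expert that always plays $o$. For each epoch and each position in its output list, create an expert that plays $o$ through that epoch and the listed secret afterwards. Run EXP3 over these $O(M\log T)$ experts in the rounds not used for probing.

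The decoder does not depend on the choices of EXP3. So the expected regret to any one expert, including one selected using the decoder's output, is bounded by the first two terms. It remains to compare the experts with the best action.

Probes are worse than $o$, and a secret outside $\Theta$ beats $o$ by at most the third term. Fix $\theta\in\Theta$. Let $k$ be the first complete $\theta$-pure epoch, or the last epoch if there is none. We bound the advantage of $\theta$ over $o$ up to the end of epoch $k$.

If $k$ is the first epoch, the advantage is at most $\ell$. Otherwise the preceding epoch, of length $\ell'$, is not $\theta$-pure, and fewer than $4\ell'$ rounds have passed by the end of epoch $k$. The advantage is then at most
$$4\ell'\cdot10^{-3}-\tfrac34\cdot\tfrac{\ell'}{100}<0.$$
If any rounds remain, some expert plays $o$ through epoch $k$ and $\theta$ afterwards, with probability at least $1-1/T$. ∎

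Our decoders for noisy feedback use the following **sampling test**. Let $P$ be a list of at most $T$ probes, let $w=C\log T$, and consider an interval of length $\ell\ge w|P|$. In each round, play each probe of $P$ with probability $w/\ell$, and otherwise do not probe. Declare a probe *bright* if it returns zero more than $w/16$ times.

Let $\bar f$ be the average loss on the interval. The number of zeros at $z$ is a sum of independent bits, with mean $w(1-\bar f(z))$. By Chernoff's bound, for a large enough constant $C$, the following holds for all $z\in P$ with probability at least $1-1/(4T)$:
$$1-\bar f(z)\ge\tfrac18\ \Rightarrow\ z\text{ is bright},\qquad1-\bar f(z)\le\tfrac1{100}\ \Rightarrow\ z\text{ is not bright}.\tag{4}$$

### 7.2 Proof of Theorem 6.2

Choose $\gamma\in[0,1]$ such that $\beta=\alpha(1+\gamma)/(1+\alpha\gamma)$.

**The class.** For each *level* $i\ge1$, let $K=2^i$ and $r=4\lceil K^\gamma\rceil$. The secrets of level $i$ are the tuples $\theta\in[K]^r$, with reward
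$$\Delta_i=10^{-3}K^{1-1/\alpha}.$$
Secrets of different levels are distinct actions. We call $\theta_j$ the *key* of *door* $j$, and we also view $\theta$ as a string of $ri$ bits.

The probes of level $i$ are the tuples $(i,j,a,l)$ with $j\in[r]$, $a\in[K]$ and $0\le l\le ri$.

There is a loss $f_{\theta,J}$ for each secret $\theta$ and each set $J\subseteq[r]$ of *open* doors with $|J|\ge3r/4$. If $\theta$ has level $i$, this loss equals $1/2$ at the probe $(i,j,a,l)$ when

- $j\in J$ and $a=\theta_j$, and
- either $l=0$ or bit $l$ of $\theta$ is one.

It equals $1$ at all other probes, including those of other levels.

**Lemma 7.2.** For this class, $\mathsf{Obl}(T)=O(T^\alpha\log^4T)$.

*Proof.* Let $\Theta$ consist of the levels with $K\le T^\alpha$. All other rewards are at most $T^{\alpha-1}$. The decoder draws $C\log T$ independent uniform doors at each level of $\Theta$, and runs two sampling tests.

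1. In the first half of the interval, it tests $(i,j,a,0)$ for all the drawn doors and all $a$. For each drawn door it selects a bright key $a$, or an arbitrary key if none is bright.
2. In the second half, it tests $(i,j,a,l)$ for the selected keys and all $l\ge1$. For each drawn door it outputs the string whose ones are the bright positions.

Suppose that the interval is $\theta$-pure. In each half, at most 2% of the rounds have another secret. Call a door $j$ at the level of $\theta$ *good* if, in each half, at least a quarter of the rounds have secret $\theta$ and door $j$ open.

For a uniform door, the expected fraction of rounds in a half that fail this condition is at most $0.02+0.25$. By Markov's inequality, the door is good with probability at least $1-2\cdot0.27/0.75=0.28$. So a good door is drawn with probability at least $1-1/(2T)$.

For a good door, (4) shows that the first test selects the true key and the second recovers $\theta$. This is a decoder with $L=O(T^\alpha\log^3T)$ and $M=O(\log^2T)$, and Lemma 7.1 applies. ∎

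**Lemma 7.3.** Fix a level with $K\ge32$ and an integer $1\le k\le r/4$, and let $B=\lfloor kK/22\rfloor$. Even with exact feedback, an adaptive adversary can force expected regret at least
$$\tfrac12\min\{B/4,\ \Delta_iT\}.$$
For $k=1$, an oblivious adversary can do so.

*Proof.* The adversary draws a uniform secret $\theta$ of this level and keeps it throughout, so $\theta$ is optimal in every round. A *hit* is a play of a probe $(i,j,\theta_j,l)$ whose door has not been hit before. All doors start open. After each of the first $k-1$ hits, the adversary permanently closes the door that was hit. For $k=1$ it never reacts.

We may assume that the learner is deterministic. Call every action other than $o$ *risky*. Follow the game until the $B$-th risky play, the $k$-th hit, the first play of $\theta$, or the horizon, whichever comes first.

Up to that time, every risky play other than a hit or $\theta$ returns $1$, and a hit returns $1/2$ or $1$. The learner's actions are therefore determined by a *record*, which lists the positions of the hits among the risky plays, and their outcomes. The number of records is at most
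$$2^k\sum_{j\le k}\binom Bj\le(2eB/k)^k\le(K/4)^k.$$

A record with $k$ hits specifies the keys of $k$ distinct doors, so it occurs with probability at most $K^{-k}$. Hence the $k$-th hit is reached with probability at most $4^{-k}\le1/4$.

Each record determines at most $B$ secrets that the learner plays. Hence $\theta$ is played with probability at most $(K/4)^kBK^{-r}\le1/4$, using $r\ge4k$.

With probability at least $1/2$, neither event occurs. The learner then either makes $B$ risky plays other than $\theta$, each costing at least $1/4$, or misses $\theta$ in all $T$ rounds, each costing at least $\Delta_i$. ∎

*Proof of Theorem 6.2.* Lemma 7.3 with $k=1$ and $K\asymp T^\alpha$ gives $\mathsf{Obl}(T)=\Omega(T^\alpha)$, matching Lemma 7.2.

Next take $k=r/4$ and $K\asymp T^{\alpha/(1+\alpha\gamma)}$. Both $B\asymp K^{1+\gamma}$ and $\Delta_iT$ have order $T^\beta$. Thus $\mathsf{Ada}(T)=\Omega(T^\beta)$.

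For the matching upper bound, Lemmas 2.3 and 7.2 show that the closed convex hull is $(O(\log^4T),\alpha,T)$-learnable. Each of its members satisfies $f(o)=1/4$, $f(\theta)\ge1/4-\Delta_\theta$, and $f\ge1/2$ on probes. So the uniform distribution on $o$ and the secrets with $K\le n^\alpha$ is a net with $\zeta=n^{\alpha-1}$ and $H=O(n^{\alpha\gamma}\log n)$. With $n\asymp T^{1/(1+\alpha\gamma)}$, Lemma 6.6 gives
$$\mathsf{Ada}(T)=\tilde O\big(Tn^{\alpha-1}+n^{\alpha(1+\gamma)}\big)=\tilde O(T^\beta).$$
The upper bounds use noisy feedback and the lower bounds allow exact feedback, so both models are covered. ∎

### 7.3 Proof of Theorem 6.4

In both parts all rewards equal $10^{-3}$, and each loss leaves at least three quarters of the doors open. Keys are now easy to obtain, but there are too many doors to exhaust. The adaptive adversary draws a uniform secret, and closes each door immediately after any probe names it.

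**Part (a).** The secrets of level $i$ are the tuples in $[2^i]^{4i}$. Fix an injective code from integers and secrets into $[1/2,1)$. For a loss with secret $\theta$ of level $i$:

- a special probe returns the code of $i$;
- the probe $(i,j)$ returns the code of $\theta_j$;
- the probe $(i,j,a)$ returns the code of $\theta$ if door $j$ is open and $a=\theta_j$.

All other probe values are $1$.

Let $M$ be the least power of two that is at least $2\log_2T$. The decoder splits its interval into $M$ equal blocks, and each block into quarters. At one uniform time in each of the first three quarters, it asks in turn for the level, the key of a uniform door, and the secret. It acts arbitrarily after an invalid answer.

In a pure interval, at least half the blocks have at most 2% of rounds with another secret. Each such block succeeds independently with probability at least $1-3(0.08)-0.25>1/2$. This is a $(4M,M)$-decoder for all secrets, so $\mathsf{Obl}(T)=\tilde O(\sqrt T)$.

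For the lower bound, take $i=\max\{T,4\}$, so that $T$ doors may be closed. Consider a *simulated game* in which all secrets and all probes $(i,j,a)$ return $1$. It agrees with the real game until the learner plays $\theta$, or supplies the true key in the first probe that names a door.

In the simulated game, the keys of unnamed doors are independent of the learner's view. So this event has probability at most $T2^{-i}\le1/4$. The expected regret is at least $\frac34\cdot10^{-3}T$.

**Part (b).** One-way functions yield pseudorandom functions $\kappa_\theta:\{0,1\}^d\to\{0,1\}^d$, indexed by $\theta\in\{0,1\}^d$ [16]. These are computable in polynomial time. For uniform $\theta$, every polynomial-time oracle algorithm has negligible advantage in distinguishing $\kappa_\theta$ from a uniformly random function.

Secrets and doors are now $d$-bit strings, and the key of door $j$ is $\kappa_\theta(j)$. The probe $(j,l)$ has loss $1/2$ if bit $l$ of that key is one. The probe $(j,a,l)$ has loss $1/2$ if door $j$ is open, $a$ is its key, and bit $l$ of $\theta$ is one. All other probe values are $1$.

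Use the decoder of Lemma 7.2, with its first test reading the keys bit by bit. It has $L=O(d\log^2T)$ and $M=O(\log T)$, and the learner of Lemma 7.1 runs in polynomial time.

For the lower bound, let $d$ be large enough that $T\le2^d/4$. Given an oracle $\kappa$, run the simulated game in which all secrets and all probes $(j,a,l)$ have loss $1$. Then choose a door $j_0$ that was never named. Accept if either

- the first probe naming some door $j$ supplied the key $\kappa(j)$, or
- some secret $\theta'$ that was played satisfies $\kappa_{\theta'}(j_0)=\kappa(j_0)$.

For a random function, the acceptance probability is at most $T2^{-d}$. It is therefore negligible for $\kappa_\theta$. Unless the test accepts, the real and simulated games agree and $\theta$ is never played. The expected regret is at least $(10^{-3}-o(1))T$. ∎

## 8 Proof of Theorem 6.3

We may assume that $G^2\le\sqrt T$ and that $T$ exceeds an absolute constant. In each case we construct a $(6/T,H)$-net with $H=O(G^2\log T)$. Lemma 6.6 with $n\asymp T/G^2$ then proves the theorem.

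**Case (i).** Write $f_x=\frac14+\frac12\rho(x,\cdot)$. Consider points in a ball with center $x_0$ and radius $r\in[1/T,1]$, at pairwise distances greater than $r/2$. Let $m=\lceil256G^2/r^2\rceil$.

For each such point $x$, running $\mathcal A_m$ on $f_x$ gives $\rho(\hat x,x)\le r/4$ with probability at least $1/2$. The divergence from this run to the run on $f_{x_0}$ is at most $\frac43mr^2=O(G^2)$. These events are disjoint, so (1) bounds the number of points by $e^{O(G^2)}$.

Every ball of radius $r$ is therefore covered by $e^{O(G^2)}$ balls of radius $r/2$. Iterating, we cover $X$ by $e^{O(G^2\log T)}$ balls of radius $1/T$. The uniform distribution on their centers is the required net.

**Case (ii).** The set $\mathcal H=\mathcal G-\frac12$ is convex and symmetric about zero.

*Step 1: subspaces have small dimension.* Let $m\le T^5$ and $\lambda=40G/\sqrt m$. Suppose that $\mathcal H$ contains the sup-norm ball of radius $\lambda$ in an $r$-dimensional space $V$ of bounded functions.

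Apply Lemma 4.1 with $g=1/2$ and $f=1/2\pm u$, where $u\in V$ and $\|u\|_\infty=\lambda$. Since $h^2(\frac12+t,\frac12)\le2t^2$, homogeneity gives
$$\|u\|_\infty^2\le C_0G^2\,\mathbb E_{p_m}u^2\qquad\text{for all }u\in V,$$
with an absolute constant $C_0$. An orthonormal basis $u_1,\dots,u_r$ of $V$ in $L^2(p_m)$ thus satisfies $\sum_ju_j(x)^2\le C_0G^2$ for every $x$. Integrating gives $r\le C_0G^2$.

*Step 2: determinants decay.* We use maximal-volume interpolation, as in [17]. Let $v_0=1$, and let $v_r$ be the supremum of $|\det(u_i(x_j))_{i,j\le r}|$ over $u_i\in\mathcal H$ and $x_j\in X$.

Suppose that $v_r>v_{r-1}/T$, and choose a matrix whose determinant is at least $v_r/2$ in absolute value. The entries of its inverse are at most $2T$ in absolute value. Hence $u=\sum_ia_iu_i$ satisfies $\sum_i|a_i|\le2Tr^2\|u\|_\infty$. So $\mathcal H$ contains the ball of radius $1/(2Tr^2)$ in the span of the $u_i$.

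For $r=\lfloor C_0G^2\rfloor+1$ this contradicts Step 1, with $m=\lceil(80GTr^2)^2\rceil=O(T^{4.5})$. The least $r\ge0$ with $v_{r+1}\le v_r/T$ therefore satisfies $r\le C_0G^2$ and $v_r>0$.

*Step 3: the net.* If $r=0$, then $|u|\le1/T$ on $\mathcal H$, and any single action suffices. Otherwise, fix an $r\times r$ matrix $(u_i(x_j))$ whose determinant is at least $v_r/2$ in absolute value. Define $c(x)\in\mathbb R^r$ by
$$u_i(x)=\sum_jc_j(x)u_i(x_j),\qquad i=1,\dots,r.$$
Cramer's rule gives $|c_j(x)|\le2$. Bordering the matrix with any $u\in\mathcal H$ and $x\in X$ gives
$$\Big|u(x)-\sum_jc_j(x)u(x_j)\Big|\le2v_{r+1}/v_r\le2/T.$$

Partition $[-2,2]^r$ into cubes of side $1/(rT)$. If $c(x)$ and $c(x')$ lie in the same cube, then $|f(x)-f(x')|\le5/T$ for all $f\in\mathcal G$. Choose one action from each occupied cube. The uniform distribution on these actions is a $(6/T,H)$-net with $H=r\log(4rT)=O(G^2\log T)$. ∎
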